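# Computing an Identifiable Causal Effect is PSPACE-Complete, and Its Nested Ratios Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification algorithms express a causal effect through the observational distribution, in general by ratios of sums nested inside further ratios. The worst-case cost of evaluating these expressions has remained open, as has the need for the nesting. For tractable observational models, the known lower bound was #P-hardness of exact evaluation. We settle both questions by starting from ID-GEN, which implements identification as repeated rounds of generating data and retraining conditional models. We show that one round can simulate one quantifier. As a result, approximating an identifiable effect is PSPACE-complete, even when the observational distribution is strictly positive and all its marginals take linear time. Queries with $r$ rounds are $\Sigma^p_{r-1}$-hard and can be sampled with a $\Sigma^p_{r-1}$ oracle. Finally, without any complexity assumption, the worst-case number of nested divisions needed on $n$ nodes is exactly $\lfloor n/2\rfloor$.

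## 1 Introduction

Causal identification is commonly viewed as a reduction from causal inference to probabilistic inference. Consider a clinical study in which a patient is examined at each of $k$ visits ($W_i$), receives a treatment based on that examination ($Z_i$), and has a final outcome $Y$. Some of these variables share unobserved causes. An analyst knows the causal graph, has checked that the effect of the treatments is identifiable, and holds an exact model of the data in which every conditional probability is cheap. Can she now decide whether the treatments help?

The ID algorithm [1, 2, 3] gives her a formula, but the formula may contain many nested layers of sums and ratios. Wang and Kwiatkowska [4] proved that exact evaluation of the backdoor formula on probabilistic circuits is #P-hard. That formula is nevertheless easy to approximate by sampling. For general formulas, Dechter et al. [5] gave algorithms whose cost depends on the hierarchy of denominators, and Lodato et al. [6] bounded the depth of this hierarchy in the output of ID. These works do not determine the complexity of the general problem. They also leave open whether a better algorithm could always return a shallow formula.

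In this paper we answer both questions with the idea behind ID-GEN, due to Rahman, Jordan and Kocaoglu [7]. ID-GEN samples from an identifiable effect by generating data from an intermediate interventional distribution, training new conditional models on those data, and repeating. We treat these rounds as a computational resource. An NP oracle can replace a round of training, which gives upper bounds. Conversely, a round can play a move in a two-player game, which gives lower bounds. Our contributions are the following.

- We prove that approximating an identifiable effect from a tractable observational model is PSPACE-complete.
- We show that each retraining round costs one level of the polynomial hierarchy.
- We prove that $\lfloor n/2\rfloor$ nested divisions are sufficient on $n$ nodes and sometimes necessary. The lower bound allows subtraction and arbitrary nonlinear functions.

## 2 Background

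**Causal models.** A structural causal model (SCM) computes each of $n$ finite observed variables $\mathbf V$ from its observed parents and from independent latent variables. Its acyclic directed mixed graph (ADMG) $G$ has a bidirected edge between nodes that share a latent parent. A latent may have any number of children. The SCM is *semi-Markovian* if each has at most two. A distribution $P$ is *compatible* with $G$ if some SCM with graph $G$ generates it. We write $P_{\mathbf x}(\mathbf y)$ for the effect of $do(\mathbf X=\mathbf x)$ on $\mathbf Y$.

**Identification.** A *c-component* is a connected component of the bidirected edges. Put $Q[S]=P_{\mathbf v\setminus s}(s)$ and fix a topological order. For strictly positive compatible $P$ we use three facts [1, 2, 3].

- **(F1)** $Q[S]$ depends only on $S$ and its parents. If $A\subseteq S$ is closed under ancestors in $G[S]$, then $Q[A]=\sum_{s\setminus a}Q[S]$.
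- **(F2)** For $v\in A$, let $q_A(v\mid\cdot)=Q[A_{\le v}]/Q[A_{<v}]$, the conditional of $v$ given $A_{<v}$ under $Q[A]$. If $T$ is a c-component of $G[A]$, then $Q[T]=\prod_{v\in T}q_A(v\mid\cdot)$.
- **(F3)** Let $\mathbf Y^+$ be the ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$. Then $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf y^+\setminus\mathbf y}\prod_DQ[D]$, where $D$ ranges over the c-components of $G[\mathbf Y^+]$. For each $D$, put $T_0=\mathbf V$, let $A_i$ be the ancestors of $D$ in $G[T_{i-1}]$, and let $T_i$ be the c-component of $G[A_i]$ containing $D$. The query is identifiable if and only if, for every $D$, some $A_i$ equals $D$.

The **number of rounds** of an identifiable query is the least $r\ge1$ such that $A_{r+1}=D$ for every $D$.

**Chain models.** A *chain model* represents $P(\mathbf v)$ as a product $M_1(v_1)\cdots M_n(v_n)$ of nonnegative rational matrices, in some order of the variables. The first factor is a row and the last is a column. Up to normalization this is a time-inhomogeneous hidden Markov model, and every marginal takes linearly many arithmetic operations. It is *deterministic* if each row of each matrix has at most one nonzero entry. Deterministic chain models are a special case of the structured decomposable, deterministic circuits studied in [4].

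**Estimands.** An *estimand* is a finite expression that may use any number of symbols for each node. Its atoms are real constants, marginal probabilities, and equality tests between symbols of one node. Its operations are addition, multiplication, summation over a symbol, and application of an arbitrary function $f:\mathbb R^j\to\mathbb R$, such as division. Its **depth** is the largest number of nested operations of the last kind.

An estimand is *valid* if it equals $P_{\mathbf x}(\mathbf y)$ for all finite alphabets, all strictly positive compatible $P$, and all values of its free symbols. The backdoor and frontdoor formulas have depth 1, and the napkin formula has depth 2. The expression must not depend on the alphabets, since on fixed alphabets one could expand every sum and clear denominators.

## 3 Retraining rounds as a computational resource

### 3.1 ID-GEN and the obstacles to a lower bound

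In our notation, round $i$ of ID-GEN trains models for the kernels $q_{A_i}(v\mid\cdot)$ with $v\in T_i$. Running them produces data from $Q[T_i]$, and dropping columns gives data from $Q[A_{i+1}]$ for the next round. At the end, the models for the different c-components are merged into one feed-forward network. Training conditions the output of the previous sampler, and an NP oracle can do this by selecting among that sampler's random strings.

A lower bound must overcome two obstacles. First, $P$ has to be compatible with $G$, since otherwise the formula has no causal meaning. Second, we cannot ensure compatibility by writing down a small SCM, because simulating it would approximate the effect. We need a simple distribution whose causal explanations are all hard to compute.

### 3.2 The ladder construction

**The graph.** The *ladder* with $k$ rungs has nodes in the order
$$W_1,Z_1,W_2,Z_2,\dots,W_k,Z_k,Y.$$
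Each $W_i$ is a possibly empty block of nodes, and the $Z_i$ and $Y$ are binary. The nodes of $W_i$ point to $Z_i$, and $Z_i$ points to every later node. A latent $U$ is a parent of $Y$ and of all blocks. A latent $U_i$ is a parent of $Z_i$ and of the blocks $W_j$ with $j<i$. The query is
$$\theta=P(Y=1\mid do(Z_1=\dots=Z_k=1)).$$

**The observational distribution.** Take a law $\mu$ of $(W_1,\dots,W_k,Y)$ and numbers $\lambda_i>0$. Put $\pi_i(1)=\lambda_i/(1+\lambda_i)$ and $\pi_i(0)=1/(1+\lambda_i)$.

1. Draw $(W_1,\dots,W_k,Y)$ from $\mu$.
2. Toss independent coins $Z_i$ with success probabilities $\pi_i(Y)$.
3. List the variables in ladder order, stopping after the first $Z_i$ that equals 0. Call this list the *record*.
4. Replace the unlisted variables by independent uniform values.

Let $P$ be the resulting law. This recipe is not an SCM on the ladder, because its coins read $Y$.

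**The rounds.** On the ladder, round $i$ draws $W_i$ from the current law, sets $Z_i=1$, and draws the rest conditionally. Starting from $\mu_0=\mu$, this is the update
$$\mu_i(\mathbf w,y)=\mu_{i-1}(\mathbf w,y)\,\frac{\pi_i(y)}{e_i(w_i)},\qquad e_i(w_i)=\mathbb E_{\mu_{i-1}}[\pi_i(Y)\mid W_i=w_i].\tag{1}$$
Points of mass zero keep mass zero. Lemma B.4 runs these rounds backwards to build an SCM on the ladder that generates $P$ and has $\theta=\mu_k(Y=1)$.

**Tree instances.** Let $u$ be uniform on $[N]^m$, and let $W_i$ be its prefix of length $m_i$, where $m=m_1\ge\dots\ge m_k=0$. Let $Y=1$ with probability $p(u)$. For strict positivity, mix this law with the uniform law of $(W_1,\dots,W_k,Y)$, giving the latter weight $\varepsilon$. This defines $\mu$.

Write $\phi_\lambda(x)=\lambda x/(\lambda x+1-x)$ for the map that multiplies odds by $\lambda$. With $f_0=p$ and $m_0=m$, define on strings $w$ of length $m_i$
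$$f_i(w)=\phi_{\lambda_i}\big(\text{mean of }f_{i-1}(w')\text{ over the extensions }w'\text{ of }w\text{ to length }m_{i-1}\big).\tag{2}$$
For small $\varepsilon$, the effect $\theta$ is close to the root value $f_k$. A mean of small probabilities is governed by the largest one, and a mean of probabilities near 1 by the smallest. The factors $\lambda_i$ switch between these regimes, so (2) can evaluate alternating quantifiers.

**Example.** For $k=2$ with $W_2$ empty, the effect is the napkin ratio
$$\theta=\frac{\sum_wP(w)\,P(Z_2=1,Y=1\mid w,Z_1=1)}{\sum_wP(w)\,P(Z_2=1\mid w,Z_1=1)}.$$
At $\varepsilon=0$ it equals $\phi_{\lambda_2}(\operatorname{mean}_w\phi_{\lambda_1}(p(w)))$.

**Main results.** An instance of EFFECT consists of an ADMG on binary variables, an identifiable query $P_{\mathbf x}(\mathbf y)$, and a chain model of a distribution that is promised to be strictly positive and compatible. The task is to distinguish $P_{\mathbf x}(\mathbf y)\ge3/4$ from $P_{\mathbf x}(\mathbf y)\le1/4$.

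**Theorem 3.1.** *EFFECT is PSPACE-complete. Exact comparison of the effect with a rational number is also in PSPACE. Hardness holds for deterministic chain models and a single binary outcome, even when every treatment has probability in $[1/3,2/3]$ given all earlier variables.*

**Theorem 3.2.** *Fix $r\ge2$ and consider queries with at most $r$ rounds. Then EFFECT is $\Sigma^p_{r-1}$-hard. With a $\Sigma^p_{r-1}$ oracle, one can sample from $P_{\mathbf x}(\mathbf Y)$ within total variation distance $\eta$, in time polynomial in the input size and $1/\eta$.*

**Theorem 3.3.** *Let $n\ge2$. Every identifiable query on $n$ nodes has a valid estimand of depth at most $\lfloor n/2\rfloor$. Some identifiable query on $n$ nodes has no valid estimand of smaller depth.*

The proofs are in Appendix B. In the hard instances, withholding all treatments gives $Y=1$ with probability $1/2$. Hence finding the sign of an average treatment effect is PSPACE-hard even when its magnitude is at least $1/4$.

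## 4 Consequences

The following statements are proved in Appendix C.

**Corollary 4.1 (Size of causal generators).** *Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, there are identifiable queries with polynomial-size, strictly positive, compatible chain models such that no polynomial-size randomized circuits map every $\mathbf x$ to a sample within total variation distance $1/8$ of $P_{\mathbf x}(Y)$.*

ID-GEN needs only polynomially many conditional models [7]. The corollary shows that these models cannot always be small, even when the observational model is.

**Corollary 4.2 (Pairwise confounding).** *The hardness in Theorem 3.1 holds for distributions generated by semi-Markovian SCMs, with alphabets of size at most four.*

**Corollary 4.3 (One treatment).** *PSPACE-hardness holds for one binary treatment and one binary outcome, if the treatment may be a deterministic function of its parents. The other variables have a strictly positive law, and the effect is determined by the graph and the observational distribution.*

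## 5 Related work

The closest hardness result is the #P-hardness of Wang and Kwiatkowska [4], who also give circuit classes on which the backdoor, frontdoor and napkin formulas are tractable. Bhattacharyya et al. [8] give efficient algorithms for bounded in-degree, c-components and interventions. Their hardness result already holds with no intervention, whereas observational inference is easy in our instances. Dörfler et al. [9] classify satisfiability problems for causal languages, which ask whether a model exists. Schulman and Srivastava [10] use deep identification recursions to show numerical instability.

Tikka and Karvanen [11] simplify the formulas returned by ID. Lodato et al. [6] bound the length of ID's recursion by the same counting as our Lemma B.1. Their Example 3.5(b) is a ladder-shaped family on which ID's output has unboundedly many nested ratios. The new part of Theorem 3.3 is the lower bound against every valid estimand.

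The generate, retrain and merge scheme is from [7]. Stuhlmüller and Goodman [12] use nested conditioning to model game playing in probabilistic programs. Our backward construction is in the spirit of Robins's saturated models for nonignorable missing data [13]. The depth lower bound uses classical Prouhet–Tarry–Escott moment matching, and groups tuples of tree nodes by shape as in work on aggregate queries [14].

## 6 Conclusion

Identifiability and tractable observational inference together do not make a causal effect tractable. The general problem is PSPACE-complete. In the worst case, every retraining round adds a level of the polynomial hierarchy and a layer of division that no other formula can avoid.

## A Limitations and future work

All our bounds are worst-case. The hard graphs have large degree and large c-components, and the full treatment sequence has exponentially small probability. We do not determine the least depth of each individual query. We also leave open whether one treatment suffices for PSPACE-hardness under strict positivity.

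## B Theoretical analysis

We use two further published facts.

- **(F4)** [15] Let $S$ be a nonempty set of strings of a given length, with membership decidable in polynomial time using an oracle $O$. With an $\mathrm{NP}^O$ oracle, a randomized polynomial-time algorithm either fails, with exponentially small probability, or outputs a uniform element of $S$. The hashing proof accesses $S$ only through membership, so it applies to every $O$.
- **(F5)** [16, 17] Truth of quantified Boolean formulas with a CNF matrix is PSPACE-complete. With $b$ alternating blocks starting with $\exists$, it is $\Sigma^p_b$-complete, where the matrix is a CNF if the innermost block is existential and a DNF otherwise.

### B.1 Upper bounds

**Lemma B.1.** *An identifiable query on $n\ge2$ nodes has $r\le\lfloor n/2\rfloor$ rounds and a valid estimand of depth at most $r$.*

*Proof.* Assume $r\ge2$ and choose $D$ with $A_r\ne D$. If $T_i=A_i$ for some $i\le r$, the sequence is constant from there on, contradicting $A_{r+1}=D$. If $A_{i+1}=T_i$ for some $1\le i<r$, then $T_{i+1}=A_{i+1}$, which we just excluded. So $A_1\supsetneq T_1\supsetneq\dots\supsetneq A_r\supsetneq T_r\ne\emptyset$, and $n\ge2r$.

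The function $Q[A_1]$ is a marginal of $P$. By (F2) and (F1), passing from $Q[A_i]$ to $Q[A_{i+1}]$ adds one layer of division. Fact (F3) adds none. ∎

**Lemma B.2.** *Comparing $P_{\mathbf x}(\mathbf y)$ with a rational number is in PSPACE.*

*Proof.* Expand the sums and products of Lemma B.1 into binary trees. This gives an arithmetic circuit over the positive rationals of depth $O(n^2)$, whose wiring and inputs are computable in polynomial time. Represent values as unreduced fractions. Bit lengths grow by a constant factor per level, so they are at most exponential in the input size.

Integer addition, multiplication and comparison need space logarithmic in the operand length, which is polynomial here. Recompute each operand bit recursively when it is needed. The recursion has depth $O(n^2)$, so the total space is polynomial. ∎

**Lemma B.3.** *The sampler of Theorem 3.2 exists.*

*Proof.* Say that an algorithm samples a kernel *with error $\gamma$* if, on every input, it outputs each value with probability within a factor $e^{\pm\gamma}$ of the correct one, and otherwise reports failure. We show by induction on $i\le r$ that each $q_{A_i}(v\mid\cdot)$ can be sampled with error $\gamma$, using a $\Sigma^p_{i-1}$ oracle and time polynomial in the input size and $1/\gamma$. By (F1), these kernels read only variables preceding $v$. Later variables may be set arbitrarily.

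For $i=1$, the kernels are conditionals of $P$, which the chain model computes exactly.

For the step, run the samplers for $v\in T_i$ in topological order, each with error $\gamma$, and drop $T_i\setminus A_{i+1}$. By (F2) and (F1), this samples $Q[A_{i+1}]$ with error $n\gamma$. Given $v\in A_{i+1}$ and values for the earlier members of $A_{i+1}$, let $S$ be the set of random strings on which this sampler succeeds and returns those values. It is nonempty by positivity.

Draw an element of $S$ by (F4) with a $\Sigma^p_i$ oracle, rerun the sampler on it, and output the value of $v$. The error is at most $(2n+1)\gamma$. Since $r$ is fixed, rescaling $\gamma$ keeps the time polynomial.

Now merge the samplers as in [7]. Create a node $(D,v)$ for every $D$ and every $v\in T_r(D)$, with kernel $q_{A_r(D)}(v\mid\cdot)$. Call it the *shared* copy of $v$ if $v\in D$, and a *private* copy otherwise. For an earlier variable $v'$, this kernel reads the first available of the following: the copy $(D,v')$, the value in $\mathbf x$, the shared copy, a fixed default.

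The network is acyclic because all its edges follow the topological order. Private copies of $D$ are read only by the kernels of $D$, so summing them out gives $Q[D]$. The parents of $D$ lie in $\mathbf Y^+\cup\mathbf X$ and outside $T_r(D)\setminus D$, so they receive the correct values. The shared copies therefore have law $\prod_DQ[D]$, and (F3) applies. There are at most $n^2$ nodes, so error $O(\eta/n^2)$ per node suffices. ∎

### B.2 Properties of the ladder

**Lemma B.4.** *The ladder query is identifiable with at most $k$ rounds. If $\mu$ is strictly positive, then $P$ is strictly positive and compatible with the ladder, and $\theta=\mu_k(Y=1)$.*

*Proof.* Let $V_i$ consist of $W_i$, $Z_i$ and all later nodes, with $V_{k+1}=\{Y\}$. The only set $D$ is $\{Y\}$. Suppose $A_i\subseteq V_i$. The node $Z_i$ has no bidirected neighbour in $V_i$, so $T_i\subseteq V_i\setminus\{Z_i\}$. In that set $W_i$ has no children, so $A_{i+1}\subseteq V_{i+1}$. Hence $A_{k+1}=\{Y\}$. Strict positivity of $P$ is immediate from its definition.

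Let $P^{(i)}$ be the law of the record that starts at $W_i$ and is generated from $\mu_{i-1}$ with the coins $Z_i,\dots,Z_k$. Let $P^{(k+1)}$ be the law of $Y$ under $\mu_k$. Then $P^{(i)}(w_i)=\mu_{i-1}(w_i)$ and $P^{(i)}(Z_i=1\mid w_i)=e_i(w_i)$.

Given $W_i=w_i$ and $Z_i=1$, the underlying draw has law $\mu_{i-1}(\mathbf w,y\mid w_i)\pi_i(y)/e_i(w_i)$. Mixing this over $P^{(i)}(w_i)$ gives $\mu_i$. Therefore, for every continuation $\rho$ of the record,
$$\sum_{w_i}P^{(i)}(w_i)\,P^{(i)}(\rho\mid w_i,Z_i=1)=P^{(i+1)}(\rho).$$
It follows that
$$K_i(w_i\mid\rho)=\frac{P^{(i)}(w_i)\,P^{(i)}(\rho\mid w_i,Z_i=1)}{P^{(i+1)}(\rho)}$$
is a probability kernel.

We now generate records backwards. Draw $R_{k+1}=Y^*$ from $P^{(k+1)}$. For $i=k,\dots,1$, using fresh noise each time:

1. draw $W_i^*$ from $K_i(\cdot\mid R_{i+1})$;
2. let $Z_i^*=1$ with probability $e_i(W_i^*)$;
3. put $R_i=(W_i^*,1,R_{i+1})$ if $Z_i^*=1$, and $R_i=(W_i^*,0)$ otherwise.

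If $R_{i+1}\sim P^{(i+1)}$, then $(W_i^*,R_{i+1})$ has law $P^{(i)}(w_i)P^{(i)}(\rho\mid w_i,Z_i=1)$. Steps 2 and 3 then give $R_i\sim P^{(i)}$. By induction, $R_1\sim P^{(1)}$.

Store the noise for $Y^*$ and for all $W_i^*$ in $U$, and the noise for $Z_i^*$ in $U_i$. Then $W_i^*$ is a function of $U$ and the $U_j$ with $j>i$. These are exactly the latent parents of $W_i$.

Define the structural equations as follows. A node with some earlier $Z_j=0$ outputs a private uniform value. Otherwise, $W_i$ outputs $W_i^*$, the node $Z_i$ applies step 2 to the observed $W_i$ using $U_i$, and $Y$ outputs $Y^*$. This is an SCM on the ladder. Its output is $R_1$ followed by uniform values, so it generates $P$. Setting all $Z_i$ to 1 gives $Y=Y^*$, and setting them to 0 makes $Y$ uniform. ∎

**Lemma B.5.** *In a tree instance, $|\theta-f_k|\le\varepsilon\prod_i(1+2\kappa_i)$, where $\kappa_i=\max(\lambda_i,1/\lambda_i)$.*

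*Proof.* First let $\varepsilon=0$. Update $i$ preserves the law of $W_i$, and hence the law of each later block, which is a prefix of $W_i$. So $W_{i-1}$ is uniform under $\mu_{i-1}$, where $W_0=u$. Given $W_i$, the update multiplies the odds of $Y=1$ by $\lambda_i$. By induction, $\mu_i(Y=1\mid W_i=w)=f_i(w)$.

Next we bound the effect of $\varepsilon$. On the event $W_i=w$, update (1) maps the vector of masses $a$ to $F(a)=\|a\|\,\pi_ia/\|\pi_ia\|$. Here the norm is $\ell_1$ and the product is pointwise. For nonzero $a,b\ge0$,
$$\|F(a)-F(b)\|\le\big|\|a\|-\|b\|\big|+\|a\|\,\frac{2\|\pi_i(a-b)\|}{\|\pi_ia\|}\le(1+2\kappa_i)\|a-b\|.$$
The same bound is trivial if $a$ or $b$ is zero. Summing over $w$, update $i$ multiplies total variation distance by at most $1+2\kappa_i$. The initial distance is at most $\varepsilon$. ∎

**Lemma B.6.** *In a tree instance, let $\tau$ be the index of the first zero among the $z_i$, or $k+1$ if there is none. Call $\mathbf v$ consistent if $w_2,\dots,w_{\min(\tau,k)}$ are prefixes of $w_1$. Then*
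$$P(\mathbf v)=\alpha+\mathbf 1[\mathbf v\text{ consistent}]\,\big(\beta_1p(w_1)+\beta_0(1-p(w_1))\big),\tag{3}$$
*where $\alpha,\beta_0,\beta_1\ge0$ depend on $\mathbf v$ only through $(\tau,y)$ and do not depend on $p$.*

*Suppose $N=2$ and each bit is a node. A chain model of $P$ can be built in polynomial time in either of these cases:*

1. *$p(u)$ indicates whether the clause indexed by the last bits of $u$ is satisfied by the other bits. The model is then deterministic.*
2. *$p(u)$ is the fraction of satisfied clauses of a CNF, or of satisfied terms of a DNF.*

*Proof.* For $\tau\le k$, the probability $P(\mathbf v)$ is the uniform mass of the unlisted variables times
$$\sum_{y'}\mu(w_1,\dots,w_\tau,y')\,(1-\pi_\tau(y'))\prod_{i<\tau}\pi_i(y').$$
For $\tau=k+1$ it is $\mu(\mathbf w,y)\prod_i\pi_i(y)$. Substituting the definition of $\mu$ gives (3), with coefficients computable in polynomial time.

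In case 1, an automaton first reads the $z_i$ and $y$, and remembers $(\tau,y)$. It then takes the positions of $u$ one at a time, starting with the clause index. For each position it reads the bit in $w_1$ and then the copies in later blocks. It remembers the clause index, the current bit, whether consistency has failed, and whether the clause is satisfied. There are polynomially many states, and the final state determines (3). The transition matrices, with the final weights absorbed into the last one, form a deterministic chain model.

In case 2, (3) is affine in $p$. So $P$ is the average of one such model for each clause or term, all in the same variable order. Take their direct sum. ∎

### B.3 Hardness

**Lemma B.7.** *Consider a quantified formula with $b$ blocks on $m$ bits. Suppose that one of the following holds for some $C\ge1$:*

- *$p=1$ where the matrix is true, and $p\le1-1/C$ where it is false;*
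- *$p\ge1/C$ where the matrix is true, and $p=0$ where it is false.*

*Let $k=b+1$, and let $m_i$ be the total length of the outermost $k-i$ blocks. There are integers $s_i=O(m+\log C)$ such that, with $\lambda_i=2^{s_i}$, the value $f_k$ is within $1/8$ of the truth value. They are computable in polynomial time from the quantifier prefix, $C$, and the case that holds.*

*Proof.* Call a prefix true if the remaining quantified formula is true. Say that an interval $[a,a+g]$ *separates* a level if the base-2 log-odds are at most $a$ on false prefixes and at least $a+g$ on true ones.

Start with $g=m+b+6$. The values of $p$ are separated with $a=\lceil\log_2C\rceil$ in the first case, and with $a+g=-\lceil\log_2C\rceil$ in the second. Applying $\phi_{2^s}$ translates a separating interval by $s$.

Before averaging over an existential block of $l$ bits, translate the current interval to $[-g,0]$. A false prefix has only false extensions, so its mean has log-odds at most $-g$. A true prefix has an extension of value at least $1/2$, so its mean is at least $2^{-l-1}$. Hence $[-g,-l-1]$ separates the means.

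Before averaging over a universal block, translate the interval to $[0,g]$. The same argument, applied to one minus the values, shows that $[l+1,g]$ separates the means.

Each block shortens the interval by $l+1$, so its length at the root is 6. The last translation moves it to $[-3,3]$. All endpoints used are $O(m+\log C)$. ∎

**Proof of Theorem 3.1.** Membership is Lemma B.2. For hardness, take a quantified CNF, and repeat clauses until their number is a power of two. Append an innermost universal block that selects a clause, and let $p$ indicate that this clause is satisfied. The truth value is unchanged, and Lemma B.7 applies with $C=1$.

Since $\phi_\lambda\circ\phi_{\lambda'}=\phi_{\lambda\lambda'}$, a rung with factor $2^s$ can be replaced by $|s|$ rungs with the same prefix length and factors $2^{\pm1}$. If $s=0$, use two opposite factors. The number $k$ of rungs stays polynomial, and all $\pi_i(y)$ now lie in $\{1/3,2/3\}$.

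Take $\varepsilon=5^{-k}/8$. By Lemmas B.5 and B.7, $\theta$ is within $1/4$ of the truth value. Lemmas B.4 and B.6 give identifiability, positivity, compatibility and a deterministic chain model. Finally, the probability of $Z_i=1$ given all earlier variables is $1/2$ after a zero, and otherwise an average of $\pi_i(0)$ and $\pi_i(1)$. ∎

**Proof of Theorem 3.2.** The sampler is Lemma B.3. For hardness, take a formula from (F5) with $b=r-1$ blocks and $C$ clauses or terms. Let $p$ be the fraction satisfied. Apply Lemma B.7 without splitting rungs, so that $k=r$, and take $\varepsilon=1/(8\prod_i(1+2\kappa_i))$. All parameters have polynomial bit length. Lemmas B.4–B.6 give a valid instance with at most $r$ rounds whose effect is within $1/4$ of the truth value. ∎

### B.4 The depth hierarchy

We build tree instances indexed by an integer $t$. Every shallow estimand will be a low-degree polynomial in $t$, and the effect will not.

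Fix $d\ge1$, and use labels in $\{0,\dots,d+1\}$. Put
$$\delta_a=(-1)^a\binom{d+1}{a},\qquad N_*=(d+1)2^{d+1},\qquad N_a(t)=N_*+t\delta_a,\qquad N=(d+2)N_*.$$
For every label $t$, the numbers $N_a(t)$ are positive integers with sum $N$. For a function $H$ of the label, write $\Delta H=\sum_a\delta_aH(a)$. Then
$$\sum_aN_a(t)H(a)=N_*\sum_aH(a)+t\,\Delta H.\tag{4}$$
Up to sign, $\Delta H$ is a finite difference of order $d+1$. It vanishes on polynomials of degree at most $d$. For smooth $H$, it equals $\pm H^{(d+1)}(\xi)$ for some $\xi\in[0,d+1]$.

Take the complete $N$-ary tree of height $h=k-1$, with leaves at height 0. Give the root label $t$. Give every internal node of label $a'$ exactly $N_a(a')$ children of each label $a$. At a leaf of label $a$, set $p=(a+1)/(d+3)$.

Use $m_i=k-i$ and $\lambda_i=2$. For $i<k$, regard $W_i$ as a single variable whose values are the tree nodes at height $i-1$. Since $W_k$ is empty, the ladder has $2k$ nodes. Let $\theta(t)$ be its effect.

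**Lemma B.8.** *For all sufficiently small $\varepsilon>0$, we have $\Delta\theta\ne0$.*

*Proof.* Put $g_0(a)=(a+1)/(d+3)$ and $g_{j+1}(t)=N^{-1}\sum_aN_a(t)\,\phi_2(g_j(a))$. By (2), the root value is $\phi_2(g_h(t))$.

Suppose $g_j$ is affine and nonconstant, with values in $(0,1)$ on $[0,d+1]$. Then $\phi_2\circ g_j=2-2/(1+g_j)$ has a nowhere vanishing derivative of order $d+1$ on that interval. Hence $\Delta(\phi_2\circ g_j)\ne0$. By (4), $g_{j+1}$ is again affine and nonconstant, and as an average it has values in $(0,1)$.

By induction, $\Delta(\phi_2\circ g_h)\ne0$. Lemma B.5 transfers this to $\theta$ for small $\varepsilon$. ∎

Fix such an $\varepsilon$. A *leaf expression* is built with the operations of an estimand, but all its symbols range over leaves. Its atoms are constants, equality tests between ancestors of symbols, and full joint probabilities $P(\mathbf v)$. In the last kind, the binary entries are constants and each $w_i$ is the ancestor at height $i-1$ of some symbol. The *size* of an expression is the number of nodes in its parse tree.

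An assignment of leaves to a tuple of symbols spans a subtree, consisting of the root and the paths to those leaves. Its *shape* is the isomorphism type of this subtree, with the symbols marked and the labels omitted. A node of a shape is determined by its height and the symbols below it.

**Lemma B.9.** *Let $F$ be a leaf expression of size $s\le d$ and depth at most $j$, where $j\le h$. Fix a tuple containing its free symbols, and a shape $\sigma$. There is a function $F_\sigma$ of the labels of the nodes of $\sigma$ such that:*

1. *$F=F_\sigma$ for every root label and every assignment of shape $\sigma$;*
2. *$F_\sigma$ does not involve labels above height $j$;*
3. *for fixed labels below height $j$, it is a polynomial of total degree at most $s$ in the labels at height $j$.*

*Proof.* We use induction on $s$, for all $j$ at once.

*Atoms.* Equality tests and consistency are determined by the shape. By (3), a probability is affine in one leaf label and involves no other label. This proves the claim for every $j\ge0$.

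*Addition and multiplication.* The degree is at most the sum of the degrees of the two arguments.

*Application of a function.* The arguments have depth at most $j-1$. By induction they involve only labels at heights at most $j-1$. So the result has degree zero at height $j$.

*Summation.* Let $F=\sum_uF'$, where $F'$ has size $s-1$. The terms in which $u$ is already a leaf of $\sigma$ have the required form by induction.

Group the other leaves $u$ by their lowest ancestor $\nu$ in $\sigma$. This node determines the extended shape $\sigma'$. Let $\nu$ have height $i\ge1$ and label $a_i$. The number of leaves whose new path below $\nu$ has labels $a_{i-1},\dots,a_0$ is
$$\Big(N_{a_{i-1}}(a_i)-\#\{\text{children of }\nu\text{ in }\sigma\text{ with label }a_{i-1}\}\Big)\prod_{l=1}^{i-1}N_{a_{l-1}}(a_l).\tag{5}$$

Suppose $i\le j$. Then (5) involves no label above height $j$ and has degree at most one at height $j$. All new labels lie below height $j$. Multiplying (5) by $F'_{\sigma'}$ and summing over the new labels gives the required form.

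Suppose $i>j$. Consider a new node of height $j$ and label $a$ in this group. The sum of $F'$ over the leaves below it is
$$H(a)=\sum_{a_{j-1},\dots,a_0}N_{a_{j-1}}(a)\,N_{a_{j-2}}(a_{j-1})\cdots N_{a_0}(a_1)\,F'_{\sigma'},$$
with $H=F'_{\sigma'}$ when $j=0$. This is a polynomial of total degree at most $s\le d$ in $a$ and the height-$j$ labels of $\sigma$. By (4), summing $H$ over all children of any node of height $j+1$ gives $N_*\sum_aH(a)$, whatever that node's label is.

If $i=j+1$, the group contributes $N_*\sum_aH(a)$ minus the values of $H$ at the labels of the children of $\nu$ in $\sigma$. If $i>j+1$ and $\nu$ has $c$ children in $\sigma$, it contributes $(N-c)N^{i-j-2}N_*\sum_aH(a)$. Both expressions have degree at most $s$ at height $j$ and involve no higher label. ∎

**Proof of Theorem 3.3.** The upper bound is Lemma B.1. For the lower bound, let $n=2k$ and suppose that the ladder above has a valid estimand $E$ of depth at most $h=k-1$. Transform $E$ as follows.

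1. Set the treatments and the outcome to 1, and any other free binary symbols to 0.
2. Write each marginal as a sum of full joint probabilities, and expand all sums over binary symbols.
3. Replace each symbol of $W_i$ by the ancestor of a leaf symbol. A sum over $W_i$ becomes $N^{-(i-1)}$ times a sum over leaves.
4. Average over any remaining free symbols.

By validity, the result still equals the effect. It is a leaf expression with no free symbols and depth at most $h$. Its size $d$ does not depend on $N$, which enters only through the values of constants.

Build the tree instances for this $d$. Apply Lemma B.9 with $j=h$ and the empty tuple, whose shape is the root alone. It shows that $\theta(t)$ agrees on $\{0,\dots,d+1\}$ with a polynomial of degree at most $d$. Hence $\Delta\theta=0$, contradicting Lemma B.8.

For odd $n$, add an isolated fair bit. This multiplies (3) by $1/2$ and changes nothing else. ∎

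## C Proofs of the consequences

**Proof of Corollary 4.1.** Fix a PSPACE-complete language. For each input length, the standard reduction gives a polynomial-size quantified CNF $\Psi(\mathbf e)$ that expresses membership of its free variables $\mathbf e$. In the proof of Theorem 3.1, only $p$ depends on $\mathbf e$.

Add independent fair bits $\mathbf E$ as unconfounded parents of every node, and include them among the treatments. Given $\mathbf E=\mathbf e$, use the SCM for $\Psi(\mathbf e)$, realizing all its random draws from uniform noise. The new nodes are singleton c-components and disappear in $T_1$, so the query remains identifiable. The automaton of Lemma B.6 reads $\mathbf e$ just after the clause index and keeps polynomial size.

At treatment value $(\mathbf e,1,\dots,1)$, a sampler with error $1/8$ outputs the truth value of $\Psi(\mathbf e)$ with probability at least $5/8$. Take the majority of polynomially many runs, and fix random bits that work for all $\mathbf e$. This puts the language in P/poly. ∎

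**Proof of Corollary 4.2.** We modify the SCM of Lemma B.4 for the instances of Theorem 3.1 in two steps.

*Step 1: polynomially many shared bits.* Add a directed edge from each bit of $W_i$ to every later bit of that block. Generate every starred bit by comparing a fresh uniform number in $[0,1]$ with a threshold. Store only the first $B$ binary digits of this number in $U$ or $U_i$, and keep the rest private to the node.

Let $R_i'$ be the record obtained by running the whole backward procedure with truncated numbers. Every node of $W_i$ can compute $R'_{i+1}$. The block now draws $W_i^*$ bit by bit from a kernel $K_i'(\cdot\mid R'_{i+1})$, which we choose by downward induction on $i$. For any choice of kernels, a union bound over the first differing comparison gives $\Pr(R_i'\ne R_i)\le n2^{-B}$.

Let $\zeta$ be the least probability in any $P^{(i)}$. Every entry of $K_i$ is also at least $\zeta$. We have $\mu\ge\varepsilon2^{-n}$, and each update or coin loses a factor of at most 3. So $\log(1/\zeta)$ is polynomially bounded, and a polynomial $B$ gives $2n2^{-B}\le\zeta^2/2$.

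Assume $R_{i+1}\sim P^{(i+1)}$, and put $M(\rho,\rho')=\Pr(R'_{i+1}=\rho'\mid R_{i+1}=\rho)$. In the maximum row-sum norm, $\|M-I\|\le\zeta/2$, so $\|M^{-1}-I\|\le\zeta$. Thus $K_i'=M^{-1}K_i$ has nonnegative entries and row sums 1. With this choice, $W_i^*$ given $R_{i+1}$ has kernel $MK_i'=K_i$. Hence $R_i\sim P^{(i)}$, and both $P$ and $\theta$ are unchanged.

*Step 2: two children per latent.* Take a shared bit $a_0$, and let $O_1,\dots,O_l$ be the children of the latent that stores it. Introduce independent fair bits $a_1,\dots,a_l,b_1,\dots,b_l$ and four-valued observed helpers
$$H_j=(a_{j-1}\oplus b_j,\ a_j\oplus b_j).$$
Make $a_j$ a latent parent of $H_j$ and $H_{j+1}$, where these exist, and $b_j$ a latent parent of $H_j$ and $O_j$. Make all these helpers observed parents of all the $O_j$.

Each $O_j$ recovers $a_0$ from $b_j$ and $H_1,\dots,H_j$. The map from the $2l+1$ bits to $(a_0,H_1,\dots,H_l)$ is a bijection, so the helpers are uniform and independent of $a_0$. Doing this for every shared bit gives a semi-Markovian SCM. Its observational law is $P$ times a uniform law, and its effect is $\theta$.

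It remains to check identifiability. Let $\mathcal H_0$ be the helpers for $U$, and $\mathcal H_i$ those for $U_i$. The only set $D$ is now $\{Y\}\cup\mathcal H_0$. Put $V_i'=V_i\cup\mathcal H_0\cup\bigcup_{j\ge i}\mathcal H_j$. Within $V_i'$, the set $\{Z_i\}\cup\mathcal H_i$ has no bidirected edge to the rest. After its removal, $W_i$ has no child outside $W_i$. So $A_i\subseteq V_i'$ implies $A_{i+1}\subseteq V'_{i+1}$, and $V'_{k+1}=D$. ∎

**Proof of Corollary 4.3.** Add an unconfounded node $X=Z_1\wedge\dots\wedge Z_k$, and replace the edges $Z_i\to Y$ by $Z_i\to X\to Y$. In Lemma B.4, the equation for $Y$ uses the treatments only through this conjunction. So the enlarged distribution is compatible with the new graph. The automaton checks $X$ from $\tau$.

Consider any SCM with this graph and distribution. Substituting the equation for $X$ into that for $Y$ gives an SCM on the ladder with law $P$. In it, setting all $Z_i$ to 1 has effect $\theta$. The noise of $X$ is independent of its parents, and the all-ones parent value has positive probability. So this intervention forces $X=1$ almost surely. Since $X$ is the only observed parent of $Y$, it follows that $P(Y=1\mid do(X=1))=\theta$. ∎
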